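\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A factor-by-factor rule for global identifiability\\ in confirmatory factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb characterized identifiability in confirmatory factor analysis with finitely many items and no noise. We treat the standard noisy model, with correlated factors, unknown unique variances and an arbitrary design matrix. We assign to each factor its own number of degrees of freedom, computed by bipartite matching. If one of these numbers is negative, the model is not identifiable. If all are positive, the unique variances are generically \emph{globally} identifiable, except in one explicit family of designs, where they are not. This gives a necessary and sufficient condition for global identifiability, checkable in polynomial time, whenever no factor has exactly zero degrees of freedom. That boundary case is settled in part.
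\end{abstract}

\section{Introduction}

We ask when a covariance matrix determines the parameters of a confirmatory factor model. The scores on $J$ items form a random vector $X=A\theta+\varepsilon$. Here $\theta$ holds $K$ latent factors, $A$ is the $J\times K$ matrix of loadings, and the entries of the noise $\varepsilon$ are uncorrelated with each other and with $\theta$. The covariance of $X$ is
\begin{align}
\Sigma=A\Phi A^T+\Psi,
\end{align}
where $\Phi$ is the covariance of $\theta$ and the diagonal matrix $\Psi$ holds the ``unique variances''. All three matrices are unknown. A binary design matrix $Q$ prescribes which loadings are zero.

Chen, Li and Zhang \cite{chen} found the designs that identify a given factor as $J\to\infty$, when the noise averages out. Leeb \cite{leeb} gave a non-asymptotic criterion, based on inclusions between the columns of $Q$, for a matrix observed without noise. With finitely many noisy items, one must also separate $A\Phi A^T$ from $\Psi$. This problem goes back to Anderson and Rubin \cite{ar}, and removing the rotational ambiguity does not solve it \cite{bj}. There are many sufficient rules \cite{ar,bollen,bee}, and a complete one when each item measures a single factor \cite{reilly}. For designs with no zeros, Bekker and ten Berge \cite{btb} proved Shapiro's conjecture \cite{shapiro} that $\Psi$ is generically unique when the model has positive degrees of freedom. For a general design one can test the rank of a Jacobian, but this says nothing about a second solution far from the first.

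In this note we prove a global criterion for general designs. It consists of one count for each factor, together with a parity exception. The exception includes models that have positive degrees of freedom and pass the Jacobian test, and yet have a second admissible solution. As in \cite{btb}, some exactly determined models are left undecided.

Section \ref{sec-model} sets out the model and the counts. Section \ref{sec-main} contains the theorems and their proofs. Section \ref{sec-disc} relates them to earlier work and describes the case that remains open.

\section{Definitions and model description}
\label{sec-model}

Let $Q\in\{0,1\}^{J\times K}$, and let $C_k=\{j:Q_{jk}=1\}$ be the set of items that load on factor $k$. For a set of items $T$, let $r(T)$ be the largest number of items in $T$ that can be matched to distinct factors on which they load. We suppose that $r(\{1,\dots,J\})=K$, since otherwise no matrix satisfies the first two assumptions below.

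\vspace{1em}
\noindent\textbf{Model Assumptions}
\begin{enumerate}
\item $A_{jk}=0$ whenever $Q_{jk}=0$.
\item The columns $A_1,\dots,A_K$ of $A$ are linearly independent.
\item $\Phi$ is symmetric and positive definite.
\item $\Psi$ is diagonal and positive definite.
\end{enumerate}

\begin{definition}
A \emph{competitor} of $(A,\Phi,\Psi)$ is a triple $(\wt A,\wt\Phi,\wt\Psi)$ that satisfies assumptions 1--4 and gives the same $\Sigma$. We call $\Psi$ \emph{identifiable} if, for Lebesgue almost every $(A,\Phi,\Psi)$, every competitor has $\wt\Psi=\Psi$. Likewise, $A_k$ is \emph{identifiable} if, for almost every $(A,\Phi,\Psi)$, every competitor has $\wt A_k$ proportional to $A_k$. The \emph{model} is identifiable if $\Psi$ and all the $A_k$ are.
\end{definition}

\begin{rmk}
This notion is global: a competitor need not be close to the true parameters. In an identifiable model, $\Phi$ is also determined up to the scales of the factors.
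\end{rmk}

We call $A$ \emph{regular} if its only vanishing minors are those that vanish for all matrices satisfying assumption 1. Almost every $A$ is regular, and then the rows indexed by $T$ have rank $r(T)$. We write $\R^T$ for the vectors in $\R^J$ supported on $T$, and $w(T)$ for the vector obtained from $w$ by zeroing its entries outside $T$. We apply the latter notation to subspaces too. Put
\begin{align}
m(T)=|T|+r(T^c)-K .
\end{align}
For regular $A$, this is the dimension of $\{w(T):A^Tw=0\}$. Thus $m$ is the rank function of the coordinate functionals $w\mapsto w(j)$ on $\ker A^T$. The \emph{closure} of $T$ is $\cl(T)=\{j:m(T\cup\{j\})=m(T)\}$, and $T$ is \emph{closed} if $\cl(T)=T$. Finally, put
\begin{align}
\label{eq-d}
d(T)=\binom{m(T)+1}{2}+\sum_{l=1}^K\big(m(T\cup C_l)-m(C_l)\big)-|T| .
\end{align}
Note that $d(\cl(T))=d(T)-|\cl(T)\setminus T|$.

\begin{definition}
The \emph{block} of factor $k$ is $Z_k=\cl(C_k)$. We write $m_k=m(C_k)$, and we call $d_k=d(Z_k)$ the \emph{degrees of freedom} of factor $k$.
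\end{definition}

\begin{rmk}
The number $d(T)$ counts equations minus unknowns when only the unique variances in $T$ are unknown. The first term of \eqref{eq-d} comes from the rank of $A\Phi A^T$, and the sum comes from the zeros of $Q$.
\end{rmk}

Among the items with $m(\{j\})=1$, the relation $m(\{i,j\})=1$ is an equivalence. We refer to its equivalence classes simply as \emph{classes}.

\begin{definition}
A closed set $Z$ is \emph{tripartite} if $m(Z)=2$ and $Z$ is the union of exactly three classes. It is \emph{balanced} if each of these has fewer than $|Z|/2$ items.
\end{definition}

\begin{definition}
Factor $k$ is \emph{deficient} if one of the following holds:
\begin{enumerate}
\item[(i)] $d_k<0$;
\item[(ii)] $d_k=0$, and $Z_k$ is tripartite of even size;
\item[(iii)] $d_k=1$, $Z_k$ is tripartite, balanced and of even size, and some block is disjoint from $Z_k$.
\end{enumerate}
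Factor $k$ is \emph{borderline} if $d_k=0$, $m_k\ge2$, and $Z_k$ is not tripartite.
\end{definition}

\section{Main results}
\label{sec-main}

Theorem \ref{thm-unique} locates every possible failure of uniqueness, in every design. Theorem \ref{thm-fail} shows that each kind of deficiency does cause a failure.

\begin{thm}
\label{thm-unique}
For almost every $(A,\Phi,\Psi)$ the following holds. If a competitor has $\wt\Psi\ne\Psi$, then the closure of $\{j:\wt\Psi_{jj}\ne\Psi_{jj}\}$ is the block of a deficient or borderline factor.
\end{thm}

\begin{thm}
\label{thm-fail}
If some factor is deficient, then $\Psi$ is not identifiable.
\end{thm}

\begin{cor}
\label{cor-main}
Suppose no factor is borderline. Then $\Psi$ is identifiable if and only if no factor is deficient. In that case, $A_k$ is identifiable if and only if $m_k=|C_k|-1$.
\end{cor}

\begin{rmk}
All of these conditions are decided by polynomially many maximum matchings in $Q$. The equality $m_k=|C_k|-1$ says that $r(C_k^c)=K-1$, which is the classical rank condition \cite{kr}.
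\end{rmk}

\begin{rmk}
Theorem \ref{thm-unique} also gives information when the model is not identifiable. The unique variance of an item is still determined if the item lies in no block of a deficient or borderline factor.
\end{rmk}

\subsection{Technical lemmas}

Throughout, $A$ is regular and $L=A\Phi A^T$. Let $U$ be the column space of $A$, and let
\begin{align*}
W=U^\perp=\ker L,\qquad W_k=\{w\in W:w(C_k)=0\},\qquad U_T=U\cap\R^T .
\end{align*}
The space $U_T$ is the orthogonal complement of $W(T)$ in $\R^T$, so it has dimension $|T|-m(T)$. Define an inner product on $U$ by $P(Ac,Ac')=c^T\Phi^{-1}c'$. It satisfies
\begin{align}
\label{eq-P}
P(Lx,u)=x^Tu\qquad(x\in\R^J,\ u\in U).
\end{align}
When $A$ is fixed and $\Phi$ varies, $P$ runs through all inner products on $U$. We use $P$ and $\Phi$ interchangeably as parameters.

When a set of items $Z$ is under consideration, we write
\begin{align*}
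m=m(Z),\qquad \kappa=|Z|-m=\dim U_Z,\qquad H=W(Z),\qquad H_k=W_k(Z).
\end{align*}
Then $\dim H=m$ and $\dim H_k=m(Z\cup C_k)-m(C_k)$. Factor $k$ is \emph{active} if $H_k\ne0$. It is \emph{internal} if $C_k\subset Z$, and \emph{external} otherwise. For internal $k$, the space $H_k$ consists of all vectors in $H$ that vanish on $C_k$.

\begin{lem}
\label{lem-closed}
Let $Z$ be closed, and let $g$ be the number of factors whose block is $Z$.
\begin{enumerate}
\item[(a)] There are exactly $\kappa$ internal factors, and their columns span $U_Z$.
\item[(b)] $d(Z)\ge\binom m2-g$.
\item[(c)] If $m=2$ and $Z$ is a union of $n$ classes, then $g=n-2$ and $\sum_{k\text{ internal}}\dim H_k=|Z|-n$. In particular, a tripartite set is a block and has $d(Z)=\sum_{l\text{ external}}\dim H_l$.
\end{enumerate}
\end{lem}

\begin{proof}
By K\H{o}nig's theorem, the ones in the rows $Z^c$ of $Q$ can be covered by $r(Z^c)$ rows and columns. Since $Z$ is closed, deleting an item from $Z^c$ does not lower $r$, so the cover uses only columns. The other $K-r(Z^c)=\kappa$ columns are supported on $Z$, which proves (a).

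An internal factor is inactive exactly when its block is $Z$. Hence the sum in \eqref{eq-d} is at least $\kappa-g$, which gives (b).

In (c), each class $T$ is closed, so by (a) it contains the supports of $|T|-1$ factors. These $|Z|-n$ factors have $\dim H_k=1$. The other $n-2$ internal factors have $m_k=2$, and so have block $Z$.
\end{proof}

\begin{lem}
\label{lem-perturb}
Let $W'$ be a subspace of dimension $J-K$ close enough to $W$, and suppose that $\dim W'_k\ge\dim W_k$ for all $k$. Then $W'=\ker A'^T$ for some $A'$ close to $A$ that satisfies assumptions 1 and 2.
\end{lem}

\begin{proof}
The hypothesis says that $\dim W'(C_k)\le\dim W(C_k)$, and semicontinuity of rank gives equality. So $W'^\perp\cap\R^{C_k}$ is close to $U_{C_k}$. Take $A'_k$ to be the orthogonal projection of $A_k$ onto this space.
\end{proof}

\begin{lem}
\label{lem-forms}
\begin{enumerate}
\item[(a)] Let $Y_1,Y_2\subset U$ be subspaces. For $P$ outside a proper algebraic set, the restriction of $P$ to $Y_1\times Y_2$ has rank $\min(\dim Y_1,\dim Y_2)$.
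\item[(b)] Let $b_R$ be a bilinear pairing that depends linearly on $R$ and has constant rank for $R$ near $P$. If $x$ and $y$ lie in the left and right kernels of $b_P$, then $b_R(x,y)=0$ for all $R$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), it is enough to find one symmetric form with that rank. Extend a basis of $Y_1\cap Y_2$ to bases of $Y_1$ and $Y_2$. Pair each common vector with itself, and pair off as many of the added vectors as possible.

For (b), constant rank lets us extend $x$ to a smooth curve $x(s)$ in the left kernel of $b_{P+sR}$. Now differentiate $b_{P+sR}(x(s),y)=0$ at $s=0$.
\end{proof}

For a set $Z$, define the spaces of $J\times J$ matrices
\begin{align*}
\VV=\Big\{\sum_kA_kh_k^T:h_k\in H_k\Big\},\qquad
\DD=\{\Delta\text{ diagonal, supported on }Z:\Delta H\subset U\}.
\end{align*}
Every matrix in $\VV$ has zero diagonal, and $\dim\VV=\sum_k\dim H_k$. Identifying diagonal matrices with vectors, $\DD$ is the orthogonal complement in $\R^Z$ of the diagonals of the symmetric matrices with range in $H$. Thus
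\begin{align}
\label{eq-dimD}
\dim\DD\ge|Z|-\binom{m+1}2=\dim\VV-d(Z).
\end{align}
For a symmetric form $R$ on $U$, and for $y_a\in U$, $w_a\in H$ and $\Delta\in\DD$, put
\begin{align*}
b_R\Big(\sum_ay_aw_a^T,\Delta\Big)=\sum_aR(y_a,\Delta w_a).
\end{align*}
Let $\St_R=\{V\in\VV:b_R(V,\Delta)=0\text{ for all }\Delta\in\DD\}$.

A symmetric matrix $\Omega$ is \emph{normal} at $(A,\Phi)$ if $\tr(\Omega\dot L)=0$ for every first-order variation $\dot L$ of $A\Phi A^T$ allowed by assumption 1.

\begin{lem}
\label{lem-normal}
\begin{enumerate}
\item[(a)] For each $V\in\St_P$ there is a normal $\Omega$ with $\Omega_{jj}=0$ for $j\in Z$, such that $L\Omega x=Vx$ for all $x\in\R^Z$.
\item[(b)] A diagonal matrix $\Delta$ supported on $Z$ is a first-order variation of $L$ if and only if $\Delta\in\DD$ and $b_P(\VV,\Delta)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
A symmetric $\Omega$ is normal exactly when $A^T\Omega A=0$ and $\Omega A\Phi$ vanishes on the support of $Q$. This says that the $k$-th column $w_k$ of $\Omega A\Phi$ lies in $W_k$ for each $k$. Since $L\Omega=\sum_kA_kw_k^T$, the normal matrices are those of the form
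\begin{align*}
\Omega=M+\sum_k(z_kw_k^T+w_kz_k^T),\qquad w_k\in W_k,
\end{align*}
where $z_k$ is a fixed solution of $Lz_k=A_k$, and $M$ is any symmetric matrix with range in $W$. By \eqref{eq-P}, for $\Delta\in\DD$ we have
\begin{align*}
\tr(\Omega\Delta)=2\,b_P\Big(\sum_kA_kw_k(Z)^T,\Delta\Big).
\end{align*}
If this vanishes on $\DD$, then $M$ can be chosen to cancel the diagonal on $Z$, which proves (a). Part (b) follows because the variations are the symmetric matrices orthogonal to all normal matrices.
\end{proof}

When $m=2$, choose a basis $w_1,w_2$ of $H$ and put $E=w_2w_1^T-w_1w_2^T$. Another basis only rescales $E$. If $m(\{j\})=1$ and $j\in Z$, then row $j$ of $E$ spans the vectors in $H$ that vanish at $j$. On $\DD$ we have the skew-symmetric form
\begin{align}
\label{eq-beta}
\beta_R(\Delta,\Delta')=b_R(\Delta E,\Delta')=R(\Delta w_2,\Delta'w_1)-R(\Delta w_1,\Delta'w_2).
\end{align}

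\begin{lem}
\label{lem-skew}
Let $Z$ be tripartite. Then $\dim\DD=|Z|-3$. For $P$ outside a proper algebraic set, $\ker\beta_P$ contains a matrix $\Delta_0$ with $\dim\Delta_0H=2$ if and only if $Z$ is balanced and of even size. In that case $\ker\beta_P=\R\Delta_0$.
\end{lem}

\begin{proof}
No nonzero quadratic form in two variables vanishes on three distinct lines, so equality holds in \eqref{eq-dimD}.

A nonzero $\Delta\in\DD$ has $\dim\Delta H=1$ exactly when it is supported on one class $T$. Choose $w_1$ to vanish on $T$. Then $\Delta\mapsto\Delta w_2$ identifies the elements of $\DD$ supported on $T$ with $U_T$. These elements form the kernel of the map $\Delta'\mapsto\Delta'w_1$ from $\DD$ to $U_{Z\setminus T}$. The spaces $U_T$ and $U_{Z\setminus T}$ have dimensions $|T|-1$ and $|Z|-|T|-2$, so this map is onto. For $\Delta$ supported on $T$ we have $\beta_P(\Delta,\Delta')=P(\Delta w_2,\Delta'w_1)$. By Lemma \ref{lem-forms}(a), $\ker\beta_P$ therefore has a nonzero element supported on $T$ if and only if $2|T|\ge|Z|$.

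If $Z$ is balanced and of even size, then $\dim\DD$ is odd. So $\ker\beta_P\ne0$, and each of its nonzero elements has $\dim\Delta H=2$.

Conversely, suppose $\Delta_0$ exists and $\beta_P$ has maximal rank. Let $\Delta\in\ker\beta_P$, and apply Lemma \ref{lem-forms}(b) with $R(u,v)=(x^Tu)(x^Tv)$. This gives the identity
\begin{align*}
(x^T\Delta_0w_2)(x^T\Delta w_1)=(x^T\Delta_0w_1)(x^T\Delta w_2)
\end{align*}
of polynomials in $x$. By unique factorization, $\Delta w_i=c\Delta_0w_i$ for a single constant $c$, and so $\Delta=c\Delta_0$. The kernel is thus $\R\Delta_0$. Hence $|Z|-3$ is odd, and $Z$ is balanced.
\end{proof}

We call a non-empty set $Z$ \emph{movable} if, for a set of $(A,\Phi)$ of positive measure, there is a pair $(\wt A,\wt\Phi)$ satisfying assumptions 1--3 for which $D=\wt L-L$ is diagonal with support exactly $Z$. We call such a pair a \emph{partner}, and mark its objects with tildes. Inverses of diagonal matrices with support $Z$ are taken on $\R^Z$. For $w\in\wt W$ we have $Lw=-Dw$. So $D\wt H\subset U_Z$, and by \eqref{eq-P},
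\begin{align}
\label{eq-key}
P(Dw,u)=-w^Tu\qquad(w\in\wt W,\ u\in U).
\end{align}

The next proof begins with an idea from rigidity theory \cite{connelly} and tensor decomposition \cite{co}: two solutions for the same generic data give the same tangent space.

\begin{lem}
\label{lem-partner}
Let $Z$ be movable. There is a non-empty open set $\OO$ of pairs $(A,\Phi)$, each having a partner for which $A$ and $\wt A$ are regular and the following hold.
\begin{enumerate}
\item[(a)] The range of every $V\in\St_P$ lies in $D\wt H$.
\item[(b)] No nonzero symmetric matrix with range in $H$ has zero diagonal. Hence equality holds in \eqref{eq-dimD}.
\item[(c)] The supports of nonzero vectors $y\in D\wt H$ and $w\in H$ always meet.
\item[(d)] $\kappa\ge m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $F(A,\Phi)$ list all entries of $L$ except the $L_{jj}$ with $j\in Z$. Partners have the same value of $F$. Partnership is a semialgebraic relation. Such a relation admits a semialgebraic choice function, and a semialgebraic map on a set of positive measure is $C^1$ on some non-empty open subset \cite[Chapters 6 and 7]{vdd}. So on some open set there is a $C^1$ choice of partner $\sigma$.

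Pick a point $p$ there at which $dF$ has its maximal rank $\rho$. Since $F\circ\sigma=F$, the rank at $\sigma(p)$ is also $\rho$. By the constant rank theorem, $F$ is a submersion from a neighborhood $\wt N$ of $\sigma(p)$ onto a manifold of dimension $\rho$. If $N$ is a small neighborhood of $p$ with $\sigma(N)\subset\wt N$, then $F$ is a submersion from $N$ into the same manifold. Take both neighborhoods so small that $\wt L_{jj}\ne L_{jj}$ on $N\times\wt N$ for all $j\in Z$. Submersions are open maps, and regular points are open and dense. So the set $\OO$ of regular points of $N$ with a regular partner in $\wt N$ is open and non-empty. At such a point and its partner, $dF$ has the same image.

Let $\Omega$ be normal at $(A,\Phi)\in\OO$, with $\Omega_{jj}=0$ for $j\in Z$. It annihilates the image of $dF$, so it is also normal at the partner. Hence $\Omega U\subset W$ and $\Omega\wt U\subset\wt W$. Every vector in $W\cap\wt W$ is annihilated by $D$, so $\R^Z\subset U+\wt U$. Writing $x\in\R^Z$ as $u+\wt u$, we get
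\begin{align}
\label{eq-stress}
L\Omega x=L\Omega\wt u=-D\Omega\wt u\in D\wt H .
\end{align}
With Lemma \ref{lem-normal}(a), this proves (a).

For (b), a symmetric matrix with range in $H$ is the $Z\times Z$ part of a symmetric matrix $\Omega$ with range in $W$. This $\Omega$ is normal, with $L\Omega=0$ and $\Omega u=0$. If its diagonal vanishes on $Z$, then \eqref{eq-stress} gives $D\Omega x=0$ for all $x\in\R^Z$. So its $Z\times Z$ part is zero.

Since both loading matrices are regular, $\dim\wt H=m$, which gives (d). Moreover, for $T\subset Z$, each of $H$ and $\wt H$ contains a nonzero vector supported on $T$ exactly when $m(Z\setminus T)<m$. If (c) failed, $H$ would therefore contain nonzero vectors $v,w$ with disjoint supports. Then $vw^T+wv^T$ would contradict (b).
\end{proof}

The following lemma is the main step. We hold $A$ and $V$ fixed and vary the factor covariance. Keeping $V\in\St_P$ costs few linear conditions on $P$, whereas \eqref{eq-key} then imposes many.

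\begin{lem}
\label{lem-rank}
Let $Z$ be movable, let $(A,\Phi)\in\OO$, and let $V\in\St_P$ be nonzero, with range $Y$. Put
\begin{align*}
\NN&=\{\Gamma\text{ diagonal, supported on }Z:\Gamma Y\subset H\},\\
\KK&=\{\Delta\in\DD:b_R(V,\Delta)=0\text{ for all symmetric }R\}.
\end{align*}
Then $V$ has rank $2$, $m\in\{2,3\}$, $\NN\ne0$, and $\dim\NN+\dim\KK\le4-m$.
\end{lem}

\begin{proof}
Let $t$ be the rank of $V$, so $t\le m\le\kappa$. If $V=yw^T$, then $y$ and $w$ have disjoint supports because $V$ has zero diagonal. This contradicts Lemma \ref{lem-partner}(a,c). So $\St_P$ contains no matrix of rank one.

The symmetric forms $R$ with $V\in\St_R$ make up a linear space that contains $P$ and has codimension $\dim\DD-\dim\KK$. Each $R$ in this space near $P$ gives a point of $\OO$. By Lemma \ref{lem-partner}(a) and \eqref{eq-key} at that point, there is a diagonal $\Gamma$ with
\begin{align}
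\label{eq-diag}
R(y,u)=y^T\Gamma u\qquad(y\in Y,\ u\in U_Z).
\end{align}
By linearity, every $R$ in the space has this property.

Since $Y\subset U_Z$, the restrictions to $Y\times U_Z$ of all symmetric forms fill a space of dimension $t\kappa-\binom t2$. Those of the form \eqref{eq-diag} fill a subspace of dimension $|Z|-\dim\NN$. Comparing codimensions,
\begin{align*}
t\kappa-\binom t2-|Z|+\dim\NN\le|Z|-\binom{m+1}2-\dim\KK .
\end{align*}
Because $|Z|=\kappa+m$, this reads
\begin{align}
\label{eq-count}
(t-2)\kappa+\dim\NN+\dim\KK\le\binom t2-\frac{m(m-3)}2 .
\end{align}

If $t\ge3$, then $(t-2)\kappa\ge(t-2)t\ge\binom t2$, and \eqref{eq-count} forces $t=m=\kappa=3$. But then $\DD=0$, so $\St_P=\VV$ contains a matrix $A_kh_k^T$ of rank one. Hence $t=2$. Now \eqref{eq-count} gives $m\in\{2,3\}$ and the stated inequality.

Finally, write $V=y_1w_1^T+y_2w_2^T$. If $Y$ vanishes at some $j\in Z$, then $e_je_j^T\in\NN$. Otherwise, since $V$ has zero diagonal, there is a diagonal $\Gamma$ with $\Gamma y_1=w_2$ and $\Gamma y_2=-w_1$. In both cases $\NN\ne0$.
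\end{proof}

\subsection{Proof of Theorem \ref{thm-unique}}

There are finitely many sets of items. So it suffices to show that the closure $Z^*$ of a movable set $Z$ is the block of a deficient or borderline factor. We prove three claims.
\begin{enumerate}
\item If $m\le1$, then $d(Z)<0$.
\item If $Z^*$ is tripartite, then it is balanced and of even size.
\item If $d(Z^*)>0$, then $Z^*$ is tripartite, $d(Z^*)=1$, and some block is disjoint from $Z^*$.
\end{enumerate}
These give the theorem. If $d(Z^*)<0$, then $Z^*$ is a block by Lemma \ref{lem-closed}(b), and (i) holds. If $d(Z^*)=0$, then $m\ge2$ by claim 1, so again $Z^*$ is a block. By claim 2, its factor is borderline or satisfies (ii). If $d(Z^*)>0$, then (iii) holds by claims 2 and 3 and Lemma \ref{lem-closed}(c).

We work at points of $\OO$. As $\OO$ is open, we can avoid any proper algebraic set of $P$.

\paragraph{Claim 1.}
If $m=0$, then $d(Z)=-|Z|$. Let $m=1$, and let $y\in U_Z$ span $D\wt H$. For each active $k$ we can write $y=Dw$ with $w\in\wt W_k$. Then $P(y,A_k)=0$ by \eqref{eq-key}. By Lemma \ref{lem-forms}(a), there are fewer than $\kappa$ active factors. Their number is $d(Z)+\kappa$, so $d(Z)<0$.

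\paragraph{Claim 2.}
In this paragraph, $H$, $\wt H$ and $\DD$ refer to $Z^*$. The coordinate functionals on $H$ and on $\wt H$ fall into the same three parallel classes. Any three distinct lines through the origin of a plane can be mapped linearly to any other three. Hence $\wt H=\Gamma H$ for a diagonal $\Gamma$ with support $Z^*$.

Put $\Delta_0=D\Gamma$. Then $\Delta_0\in\DD$ and $\dim\Delta_0H=m(Z)=2$. By \eqref{eq-key}, $P(\Delta_0w,u)=-w^T\Gamma u$ for $w\in H$ and $u\in U_{Z^*}$. Substituting this in \eqref{eq-beta} shows that $\Delta_0\in\ker\beta_P$. The claim follows from Lemma \ref{lem-skew}.

\paragraph{Claim 3.}
By Lemma \ref{lem-partner}(b), at every point of $\OO$ we have
\begin{align}
\label{eq-S}
\dim\St_P\ge\dim\VV-\dim\DD=d(Z)\ge d(Z^*)>0 .
\end{align}
Take a nonzero $V=\sum_kA_kh_k^T$ in $\St_P$. By Lemma \ref{lem-rank}, $m$ is $2$ or $3$.

\medskip
\emph{The case $m=3$ does not occur.}
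Here Lemma \ref{lem-rank} gives $\KK=0$, so the linear map $R\mapsto b_R(V,\cdot)$ is onto the dual of $\DD$. Its kernel therefore varies continuously with $V$. So every $V'\in\VV$ near $V$ lies in $\St_R$ for some $R$ near $P$. All such $V'$ thus have rank $2$ and range in $\R^Z$. In particular, every active factor is internal. After moving $V$ and $P$ slightly, we may assume for each active $k$ that $h_k\ne0$ and that the rows of $V$ indexed by $C_k$ are all nonzero.

The vectors $h_k$ span a plane $\Pi\subset H$. Sort the active factors into $n$ groups by the direction of $h_k$, and write
\begin{align*}
V=\sum_{i=1}^nu_i\eta_i^T .
\end{align*}
Here the $\eta_i\in\Pi$ are pairwise independent, and $u_i\ne0$ is supported on the union $T_i$ of the sets $C_k$ in group $i$. The vector $\eta_i$ vanishes on $T_i$. If $n=2$, then $u_1$ lies in the range of $V$, contrary to Lemma \ref{lem-partner}(a,c). So $n\ge3$. Changing a single $h_k$ slightly must keep the rank equal to $2$, and the remaining vectors already span $\Pi$. Hence $H_k\subset\Pi$ for all $k$. We have shown that
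\begin{align}
\label{eq-plane}
\dim(H_1+\dots+H_K)=2\quad\text{at every point of }\OO .
\end{align}

Since $\KK=0$, the space $H$ vanishes at no $j\in Z$; otherwise $e_je_j^T\in\KK$. Also, $\Pi$ vanishes at no more than one item of $Z$. Indeed, two such items would give proportional functionals on $H$, and hence a nonzero $\Delta\in\DD$ with $\Delta\Pi=0$, which lies in $\KK$. For active $k$ we have $A_k\perp H$, so the first fact gives $|C_k|\ge2$. The second then gives $H_k\ne\Pi$. Thus $H_k=\R\eta_i$ for $k$ in group $i$.

The sets $T_i$ are disjoint. Suppose that an item $x$ lies in two of them. Then $\Pi$ vanishes at $x$, so $x$ is the only such item. Let $x\in C_k$ with $k$ in group $i$. The rows of $V$ indexed by $C_k\setminus\{x\}$ are multiples of $\eta_i$. By Lemma \ref{lem-partner}(a) we have $\wt A_k^TD^{-1}V=0$, and $\wt A_{xk}\ne0$ by regularity. So row $x$ is a multiple of $\eta_i$ too. This holds for two groups, so row $x$ is zero, a contradiction.

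Choose a linear map $B:H\to H$ with $B\eta_1\notin\Pi$, and put
\begin{align*}
W^\tau=\big\{w+\tau\,(B\,w(Z))(T_1):w\in W\big\}.
\end{align*}
For $k$ inactive, the vectors in $W_k$ are unchanged. For $k$ in a group other than the first, the entries on $C_k$ are unchanged. For $k$ in the first group, the new vector vanishes on $C_k$ exactly when $(I+\tau B)w(Z)\in\R\eta_1$. So for small $\tau$, Lemma \ref{lem-perturb} shows that $W^\tau$ belongs to a point of $\OO$. Under the induced identification of $W^\tau(Z)$ with $H$, the first three groups now give the lines spanned by $(I+\tau B)^{-1}\eta_1$, $\eta_2$ and $\eta_3$. For small $\tau\ne0$ these span $H$, contradicting \eqref{eq-plane}.

\medskip
\emph{The case $m=2$.}
The range of $V$ is now all of $D\wt H$. So for $j\in Z$, row $j$ of $V$ is zero exactly when $m(\{j\})=0$. The rows of $V$ lie in $H$ and its diagonal is zero. Hence $V=\Delta_0E$ for a diagonal $\Delta_0$ with support $Z$, and
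\begin{align}
\label{eq-range}
D\wt H=\Delta_0H .
\end{align}
Then $\Delta_0^{-1}\in\NN$, and $\Delta_0\in\KK$ by \eqref{eq-beta}. Lemma \ref{lem-rank} gives $\NN=\R\Delta_0^{-1}$ and $\KK=\R\Delta_0$. In particular no $j\in Z$ has $m(\{j\})=0$, since then $e_je_j^T\in\NN$.

Any other nonzero element of $\St_P$ is likewise $\Delta_1E$ with $\Delta_1H=D\wt H$, and then $\Delta_1^{-1}\in\NN$. So $\dim\St_P=1$. By \eqref{eq-S}, we have $d(Z)=1$ and $Z=Z^*$. Moreover, $b_P$ has trivial right kernel on $\VV\times\DD$.

Let $Z$ have $n$ classes. Then $n\ge3$ by Lemma \ref{lem-partner}(b), since otherwise $H$ has a basis with disjoint supports. Let $\VV_1\subset\VV$ be the part contributed by the internal factors. By Lemmas \ref{lem-closed} and \ref{lem-partner}(a), $\dim\VV_1=|Z|-n$ and $\St_R\subset\VV_1$ for $R$ near $P$. So $b_R$ has constant rank $|Z|-n-1$ on $\VV_1\times\DD$. Its right kernel at $P$ has dimension $n-2$, and lies in $\KK$ by Lemma \ref{lem-forms}(b). Therefore $n=3$ and $b_P(\VV_1,\Delta_0)=0$.

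So $Z$ is tripartite. By Lemma \ref{lem-closed}(c), exactly one external factor $l$ is active, and $H_l=\R\eta$ for some $\eta$. Suppose that $j\in Z\cap Z_l$. Then both $H_l$ and $\wt H_l$ vanish at $j$. By \eqref{eq-range}, $\Delta_0\eta=Dw$ for some $w\in\wt W_l$. Now \eqref{eq-key} gives
\begin{align*}
b_P(A_l\eta^T,\Delta_0)=P(A_l,Dw)=-w^TA_l=0 .
\end{align*}
So $\Delta_0$ lies in the right kernel of $b_P$ on $\VV\times\DD$, a contradiction. Hence $Z_l$ is disjoint from $Z$. \qed

\subsection{Proof of Theorem \ref{thm-fail}}

Let $Z$ be the block of a deficient factor. We construct partners with $D\ne0$ small and supported in $Z$. Taking $\wt\Psi=\Psi-D$ then gives a competitor.

In case (i), \eqref{eq-dimD} gives $\dim\DD>\dim\VV$. By Lemma \ref{lem-normal}(b), some nonzero diagonal matrix supported on $Z$ is a first-order variation of $L$. Let $F$ be as in the proof of Lemma \ref{lem-partner}. Near almost every point, $F$ has constant rank, so its level set is a manifold with tangent space $\ker dF$. Hence $L$ is not locally constant on that level set, as required.

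In cases (ii) and (iii), $\dim\DD$ is odd, so there is a nonzero $\Delta_0\in\ker\beta_P$. Consider the matrices with columns in $U_Z$ and rows in $H$. Those with zero diagonal are the matrices $\Delta E$ with $\Delta\in\DD$. The linear functional defined by $uw^T\mapsto P(u,\Delta_0w)$ vanishes on these, so it depends only on the diagonal. That is, there is a diagonal $\Gamma$ supported on $Z$ with $P(u,\Delta_0w)=u^T\Gamma w$ for $u\in U_Z$ and $w\in H$.

A functional on $U$ that vanishes on $U_Z$ depends only on the entries outside $Z$. So there is a linear map $z:H\to\R^{Z^c}$ with
\begin{align}
\label{eq-z}
P(u,\Delta_0w)=u^T\big(\Gamma w+z(w)\big)\qquad(u\in U,\ w\in H).
\end{align}
By \eqref{eq-P}, this says that $L(\Gamma w+z(w))=\Delta_0w$. For $w\in W$ and small $\tau$, put
\begin{align*}
w^\tau=w+\tau\Gamma w+\tau z(w(Z)),\qquad D_\tau=-\tau\Delta_0(I+\tau\Gamma)^{-1}.
\end{align*}
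Then $(L+D_\tau)w^\tau=0$. The vectors $w^\tau$ form a space $W^\tau$ of dimension $J-K$, and the other $K$ eigenvalues of $L+D_\tau$ remain positive. So $L+D_\tau$ comes from a partner whenever Lemma \ref{lem-perturb} applies to $W^\tau$. If $k$ is internal or inactive, then $w\in W_k$ implies $w^\tau\in W^\tau_k$. In case (ii) there are no other factors, by Lemma \ref{lem-closed}(c), and we are done.

In case (iii) there is exactly one other factor $l$, and $\dim H_l=1$. Any factor whose block is disjoint from $Z$ is external and active. So $Z_l\cap Z=\emptyset$, and $l$ is the only factor supported in $Z_l$. By Lemma \ref{lem-closed}(a), $U_{C_l}=\R A_l$. It therefore suffices to find, for some small $\tau\ne0$, a nonzero vector in $\R^{C_l}$ orthogonal to $W^\tau$.

We have $m(Z\cup C_l)=m_l+1=|C_l|$, so $\dim U_{Z\cup C_l}=|Z|=\kappa+2$. Write
\begin{align*}
U_{Z\cup C_l}=U_Z\oplus\R A_l\oplus\R u,\qquad v=u(C_l).
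\end{align*}
Neither $v$ nor $u(Z)$ lies in $U$, since otherwise both would, and $u\in U_Z+\R A_l$. In particular, $v$ and $A_l$ are independent. By \eqref{eq-z},
\begin{align*}
A_l^Tw^\tau=\tau f(w(Z)),\qquad v^Tw^\tau=(f_0+\tau f_1)(w(Z)),
\end{align*}
where the functionals $f,f_0,f_1$ on the plane $H$ are
\begin{align*}
f(h)=P(A_l,\Delta_0h),\qquad f_0(h)=-u^Th,\qquad f_1(h)=P(u,\Delta_0h)-u^T\Gamma h .
\end{align*}
Here $f_0\ne0$, because $u(Z)\notin U$. The required vector exists if $\det(f,f_0+\tau f_1)=0$, that is, for
\begin{align}
\label{eq-root}
\tau=-\det(f,f_0)/\det(f,f_1).
\end{align}

Fix any regular $A$. By Lemma \ref{lem-skew}, we can choose $P$ on $U_Z$ so that $\ker\beta_P=\R\Delta_0$ and $\dim\Delta_0H=2$. This choice fixes $\Delta_0$ and $\Gamma$. In extending $P$ to $U$, we may then prescribe $f$ and $f_1$ freely, keeping $P$ positive definite by making it large on a complement of $U_Z$. Take $f_1$ independent of $f_0$, and take $f=f_0$.

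Near this $P$ the kernel of $\beta_P$ stays one-dimensional, so $\Delta_0$, $\Gamma$, $z$ and the root \eqref{eq-root} can be chosen to vary continuously. The root equals $\epsilon$ when $f=f_0+\epsilon f_1$. So it is small and nonzero on a non-empty open set of $P$. For every regular $A$, we thus obtain a competitor with $\wt\Psi\ne\Psi$ on a non-empty open set of $(\Phi,\Psi)$. The set of parameters with such a competitor is semialgebraic, and by Fubini's theorem it has positive measure. \qed

\subsection{Proof of Corollary \ref{cor-main}}

The first assertion combines the two theorems. If $\wt\Psi=\Psi$, then $\wt U=U$, and so $\wt A_k\in U_{C_k}$. Conversely, we may replace $A_k$ by any nearby vector in $U_{C_k}$ and adjust $\Phi$ to keep $L$ fixed. So $A_k$ is identifiable exactly when $\dim U_{C_k}=|C_k|-m_k$ equals $1$. \qed

\section{Discussion}
\label{sec-disc}

\subsection{Masking}

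In \cite{leeb}, factor $l$ is said to \emph{mask} factor $k$ if $C_l\subset C_k$. This relation enters our count directly in the common situation where each factor has a marker, that is, an item loading on that factor alone. Choose one marker per factor, and let $N_k$ be $C_k$ with its marker removed. The entries of $w\in W$ off the markers are free, so $m(C_k\cup C_l)=|N_k\cup N_l|$. It follows that
\begin{align}
\label{eq-marker}
d_k=\binom{|N_k|}2+\sum_{l=1}^K|N_k\setminus N_l|-\#\{l:N_l\subset N_k\}.
\end{align}
The last term counts the factors, including $k$, that mask $k$ once the markers are deleted.

For regular $A$, the rank assumption of \cite{leeb} says that a set $S$ of factors which occurs as the support of a row of $Q$ occurs at least $|S|$ times. Under that assumption, absence of masking identifies the noiseless model. Unknown noise changes very little.

\begin{cor}
Suppose that $Q$ has no zero row, that each row support $S$ occurs at least $|S|$ times, that no factor masks another, and that every factor has at least two items. Then the model is identifiable, except possibly when $J=2K\le6$.
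\end{cor}

\begin{proof}
The rows of $A$ with support $S$ span the coordinate subspace indexed by $S$. Hence $r(C_k^c)=K-1$ for all $k$, and only $\Psi$ is in question. Suppose $Z$ is the closure of a movable set. Then $Z$ is the block of a deficient or borderline factor, and $\kappa\ge m$ by Lemma \ref{lem-partner}(d).

Let each item divide a unit weight equally among its factors. A factor either lies in two distinct row supports, or has only items that load on it alone. In both cases it receives weight at least $2$. So $2\kappa\le|Z|=\kappa+m$. It follows that $\kappa=m$, and that the items in $Z$ load only on internal factors.

An external factor would thus have $H_l=H$, giving $d(Z)\ge\binom m2$. This leaves only case (iii) with $|Z|=4$, and such a set cannot be balanced. So all factors are internal, $J=2K$, and $1\ge d(Z)\ge\binom{K+1}2-2K$. Hence $K\le3$.
\end{proof}

\subsection{Other identification rules}

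If $Q$ has no zeros, every factor has $d_k=\binom{J-K+1}2-J$. This is positive exactly below the Ledermann bound, so Theorem \ref{thm-unique} contains the theorem of \cite{btb}.

Zeros can take a model far past that bound. Take three items, and for each pair of them take $n$ factors that load on the pair and on a marker. Then $K=3n=J-3$, and \eqref{eq-marker} gives $d_k=n+1$, so the model is identifiable. By contrast, the row deletion rule of \cite{ar} and the counting rule of \cite{hfs} require $J\ge2K+1$. Those rules have a different aim, since they allow competitors that ignore the design.

The papers \cite{dgps,skpd} study sparse models with $\Phi=I$. They give bounds on the dimension and sufficient graphical conditions for identifiability. Our results do not apply to that model, because Lemma \ref{lem-rank} needs $\Phi$ to vary.

\subsection{The exceptional designs}

Case (iii) occurs with nine items and six factors:
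\begin{align*}
&C_1=\{1,2\},\quad C_2=\{3,4\},\quad C_3=\{5,6\},\\
&C_4=\{1,3,5\},\quad C_5=\{2,4,7,8\},\quad C_6=\{7,8,9\}.
\end{align*}
The rank condition holds for every factor. With unit factor variances there are $40$ parameters for $45$ variances and covariances, and $(d_1,\dots,d_6)=(2,2,2,1,5,7)$. The block $Z_4=\{1,\dots,6\}$ has three classes of size two and is disjoint from $Z_6=\{7,8,9\}$. So $\Psi$ is not identifiable.

A Jacobian test does not detect this. By Theorem \ref{thm-unique}, competitors change $\Psi$ only on $Z_4$. There $b_P$ generically has trivial right kernel, by the proof of claim 3, so Lemma \ref{lem-normal}(b) allows no first-order change.

\subsection{Borderline factors}

We have not decided identifiability when some factor is borderline and none is deficient. Such designs are special, because a borderline factor must share its block with another factor. Indeed, if $g=1$, then Lemma \ref{lem-closed}(b) forces $m_k=2$ and holds with equality. No internal factor then has $m_l=0$, so $\cl(\emptyset)$ is empty by Lemma \ref{lem-closed}(a). The block is thus a union of classes, and it is tripartite by Lemma \ref{lem-closed}(c). Corollary \ref{cor-main} therefore covers every design with distinct blocks, as well as every design with all $d_k\ne0$.

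Both outcomes occur among the remaining designs. The model with six items, three factors and no zeros is borderline, and it is the classical example with two solutions \cite{ww}; see also \cite[Example 3.8]{skpd}. On the other hand, let $C_1=C_2=\{1,2,3,4\}$ and $C_3=\{4,5,6,7\}$. Factors $1$ and $2$ are borderline, and $d_3=6$. For $j\le3$, the vanishing minor of $L$ with rows $1,2,3$ and columns $j,4,5$ determines $L_{jj}$. Since $\cl(\{4\})\ne Z_1$, Theorem \ref{thm-unique} shows that $\Psi$ is identifiable.

\end{document}
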